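\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Es}{\mathbb{E}_{f^\star}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tSigma}{\widetilde\Sigma}

\title{A short proof of posterior contraction for\\ spike and slab Bayesian sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike and slab priors are a standard Bayesian tool for sparse principal component analysis (SPCA). The main theorem of Ning and Ning (2021) states that, with the rank unknown, the posterior selects $O(s^\star)$ variables and contracts at the rate $\sqrt{s^\star\log p/n}$ in the spectral norm, where $s^\star$ is the true number of active variables. We give a short, elementary proof. The bound on the number of variables holds because a certain Bayes factor has mean one. The rate follows from a single chi-square inequality, applied once to the truth and once to a posterior draw. The proof needs no sieve, no evidence lower bound, no covariance testing lemma, and no control of the posterior rank, and it gives the rate in a stronger, relative norm. As printed, the original statement needs four corrections. We make them, and show by counterexamples that none can be omitted.
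\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse principal component analysis (SPCA) estimates the leading eigenvectors of a $p\times p$ covariance matrix from $n\ll p$ observations, on the premise that they involve only a few variables. Some such premise is needed, because ordinary PCA is inconsistent in this regime \citep{johnstone09}. When $s^\star$ variables are active and the spikes are of constant order, the minimax rate in the spectral norm is $\sqrt{s^\star\log(ep/s^\star)/n}$ \citep{cai15}.

Several Bayesian procedures come with guarantees for this problem. \citet{pati14} treated sparse factor models, and \citet{gao15} built a prior with orthogonal columns that adapts to both sparsity and rank. \citet{xie18} obtained the rate $\epsilon_n=\sqrt{s^\star\log p/n}$ when the true rank $r^\star$ is known. The prior of \citet{ohn23} learns the rank, and their rate has an extra factor $\sqrt{r^\star}$. Theorem 4.1 of \citet{ning21}, the main theorem of that paper, asserts the rate $\epsilon_n$ with unknown rank for a family of spike and slab priors. Its proof, like that of \citet{gao15}, follows the scheme of \citet{ghosal00}. It bounds the evidence from below through the Kullback--Leibler divergence and variation, with separate calculations for the two types of slab. It then builds a sieve that restricts the rank and the size of the loadings, and imports a test for covariance matrices from \citet{gao15}.

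In this paper, we prove the theorem from two observations. First, the Bayes factor for adding inactive variables to a set of active ones has mean exactly one. This bounds the number of selected variables, whatever the slab and the signal. Second, for a fixed direction, the ratio of the sample variance to the population variance is distributed as $\chi^2_n/n$ under every parameter, regardless of its rank or size. A change of measure therefore shows that a posterior draw fits the sample variances in a finite set of directions, just as the truth does. Two sparse matrices that fit the same sample variances are close to each other. Since the chi-square bound is uniform over the whole parameter space, there is nothing for a sieve to remove. The only probabilistic inequalities we need are those of Pinsker and Chernoff.

The ingredients have precedents. The change of measure is a form of Le Cam's inequality \citep{lecam73}; see \citet{kleijn21} for a modern account. That a posterior draw shares the guarantees of the generating parameter is also the basis of the analysis of posterior sampling by \citet{jalal21}. \citet{gine11} derived contraction rates from the concentration of estimators, and \citet[Section 5.5]{gao14} suggested reaching the spectral loss through quadratic forms on a net. Our dimension bound is a counterpart of Theorem 2.1 of \citet{cast12}, who separated the true support from its complement in the Gaussian sequence model. Our contributions are the short proof that these ideas yield for SPCA, the relative bound, and the counterexamples.

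The counterexamples matter because the two contraction claims of the original theorem are false if read literally. The covariance claim needs a bounded largest spike and, for the normal slab, a Frobenius norm where a spectral norm is printed. The subspace claim needs an eigengap, and must refer to the leading $r^\star$ eigenvectors. We prove the dimension claim as printed, and the contraction claims with these four corrections.

Section \ref{sec:model} describes the model and the prior. Section \ref{sec:postCR} states the theorem and compares it with the original, and Section \ref{sec:conclusion} concludes. The proof of the theorem is in Appendix \ref{app:main}. The counterexamples, which that proof does not use, are in Appendix \ref{app:counter}. Appendix \ref{app:aux} records two textbook lemmas.

\section{Model and priors}
\label{sec:model}

This section recalls the setting of \citet{ning21}.

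\subsection{The spiked covariance model}

We observe $X=(X_1,\dots,X_n)$, where
\begin{equation}
\label{model}
X_i=\theta w_i+\sigma\xi_i,\qquad w_i\sim\mathcal N(0,I_r),\qquad \xi_i\sim\mathcal N(0,I_p),
\end{equation}
and all the $w_i$ and $\xi_i$ are independent. Thus $X_i\sim\mathcal N(0,\Sigma)$ with $\Sigma=\theta\theta'+\sigma^2I_p$. The noise level $\sigma$ is fixed. The number $r$ and the $p\times r$ loadings matrix $\theta$, with rows $\theta_j$, are unknown. We write $f_\theta$, $\Prob_\theta$ and $\E_\theta$ for the density, law and expectation of $X$.

True values carry a star. The columns $\theta^\star_{\cdot1},\dots,\theta^\star_{\cdot r^\star}$ are non-zero, orthogonal, and ordered by decreasing length. The non-zero rows of $\theta^\star$ are indexed by a set $S^\star$ of size $s^\star$, so $1\le r^\star\le s^\star$. The columns of $U$ and $U^\star$ are orthonormal eigenvectors for the $r^\star$ largest eigenvalues of $\Sigma$ and $\Sigma^\star$, with ties broken by any measurable rule.

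Throughout, $n\le p$ and $s^\star\log p\le n$, so that $\epsilon_n\le1$. \citet{ning21} work in this regime too: they assume $n/p\to0$, and their prior mass calculation invokes $s^\star\log p<n$.

\subsection{The spike and slab prior}

Draw $r$ from a distribution $\pi(r)$. Independently, draw a size $s$ from a distribution $\pi(s)$ on $\{0,\dots,p\}$, and then a uniformly random set $S\subset\{1,\dots,p\}$ of that size. Given $(r,S)$, put $\theta_j=0$ for $j\notin S$, and for $j\in S$ let
\begin{equation}
\label{prior}
\theta_j=\beta_jA_j',\qquad \beta_j\sim g,\qquad g(y)\propto\exp(-\lambda_1\|y\|_q^m),\quad y\in\R^r.
\end{equation}
Here $1\le q\le2$ and $m\in\{1,2\}$, the $A_j$ are uniformly distributed $r\times r$ orthogonal matrices, and all the $\beta_j$ and $A_j$ are independent. The Laplace, group Laplace and normal slabs are special cases.

This is the prior displayed by \citet{ning21}. Their proof uses a single rotation shared by all rows. A shared rotation cancels from $\Sigma$, so that version amounts to taking $A_j=I_r$. Our proofs cover both versions.

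\section{Asymptotic properties}
\label{sec:postCR}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{1,1}$ is the sum of the absolute entries. The prior is $\Pi$ and the posterior is $\Pi(\cdot\,|X)$. The numbers $a_i$ and $b_i$ below are positive constants, while $p$, $\lambda_1$ and $\theta^\star$ may vary with $n$.

\subsection{Contraction rate of the posterior}

The first two assumptions are those of \citet{ning21}.

\begin{assumption}[Priors for $s$ and $r$]
\label{as:prior}
$p^{-a_1}\lesssim\pi(s)/\pi(s-1)\lesssim p^{-a_2}$ and $e^{-a_3r}\lesssim\pi(r)\lesssim e^{-a_4r}$.
\end{assumption}

Of the condition on the rank, the proof of the theorem uses only the consequence $\log(1/\pi(r^\star))\lesssim s^\star\log p$. This also holds for a Poisson prior.

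\begin{assumption}[Bounds for $\lambda_1$]
\label{as:lambda}
$b_1\sqrt{n/p^{b_2/r^\star}}\le\lambda_1\le b_3\sqrt{n\log p}$.
\end{assumption}

These bounds keep the slab from being extremely flat or extremely narrow.

\begin{assumption}[Bounds for $r^\star$ and $\theta^\star$]
\label{as:truth}
$r^\star\le b_2\log p/\log n$ and $\lambda_1\sum_j\|\theta^\star_j\|_q^m\le b_5s^\star\log p$.
\end{assumption}

The first inequality says that fixing the $r^\star s^\star$ active loadings to polynomial accuracy costs no more prior mass, in order of magnitude on the logarithmic scale, than choosing the support. The second says that $\theta^\star$ is not too far out in the tail of the slab.

\begin{theorem}
\label{thm:main}
Consider the model \eqref{model} with the prior \eqref{prior}, and let $\epsilon_n=\sqrt{s^\star\log p/n}$. The following hold as $n\to\infty$, for all sufficiently large constants $M_0,\dots,M_3$. Under Assumption \ref{as:prior} alone,
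\begin{equation}
\label{eq:dim}
\Es\Pi(|S|>M_1s^\star\,|X)\to0.
\end{equation}
Under Assumptions \ref{as:prior}--\ref{as:truth},
\begin{align}
\Es\Pi\big(\|{\Sigma^\star}^{-1/2}\Sigma{\Sigma^\star}^{-1/2}-I_p\|\ge M_0\epsilon_n\,|X\big)&\to0,
\label{eq:rel}\\
\Es\Pi\big(\|\Sigma-\Sigma^\star\|\ge M_2\epsilon_n\,|X\big)&\to0
\qquad\text{if }\|\theta^\star\|\lesssim1,
\label{eq:cov}\\
\Es\Pi\big(\|UU'-U^\star{U^\star}'\|\ge M_3\epsilon_n\,|X\big)&\to0
\qquad\text{if }\|\theta^\star_{\cdot r^\star}\|_2\ge b_4.
\label{eq:proj}
\end{align}
Each of the four expectations is $O(1/n)$.
\end{theorem}

The three original claims are \eqref{eq:dim}, \eqref{eq:cov} and \eqref{eq:proj}. The original ties the constants by $M_3\ge M_2/b_4$; once $M_2$ is large enough, every such $M_3$ is admissible. The relative bound \eqref{eq:rel} is additional. It gives the rate $\|\Sigma^\star\|\epsilon_n$ for the covariance matrix when the spikes diverge, and it is the reason that \eqref{eq:proj} does not require bounded spikes.

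\subsection{Comparison with the original statement}

Besides the bound on $r^\star$, Assumption 3 of \citet{ning21} requires
\begin{equation}
\label{eq:printed}
\|\theta^\star\|\ge b_4,\qquad
\begin{cases}
\lambda_1\|\theta^\star\|_{1,1}\le b_5s^\star\log p&\text{if }m=1,\\
\lambda_1\|\theta^\star\|^2\le b_5s^\star\log p&\text{if }m=q=2.
\end{cases}
\end{equation}
This implies our Assumption \ref{as:truth} when $m=1$, and also, with a larger $b_5$, when $m=q=2$ and $r^\star$ is bounded. For the normal slab in general, our assumption has $\|\theta^\star\|_F$ in place of $\|\theta^\star\|$. The other differences are the side conditions in \eqref{eq:cov} and \eqref{eq:proj}, both of which \citet{gao15} also impose, and the convention that $U$ has $r^\star$ columns. Undoing any one of these four changes makes the theorem false.

\begin{proposition}
\label{prop:counter}
Let $\sigma=1$ and let Assumption \ref{as:prior} hold. Each of the following occurs, for every choice of $M_2$ and $M_3$, along some sequence that satisfies Assumption \ref{as:lambda}, the bound on $r^\star$, condition \eqref{eq:printed}, $n/p\to0$ and $\epsilon_n\to0$.
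\begin{itemize}
\item[(a)] The convergence in \eqref{eq:cov} fails, with $r^\star=1$ and $\|\theta^\star\|\to\infty$.
\item[(b)] The convergence in \eqref{eq:proj} fails, with $r^\star=2$, $\|\theta^\star\|=1$ and $\|\theta^\star_{\cdot2}\|_2\to0$.
\item[(c)] The convergence in \eqref{eq:proj} fails, with $r^\star=1$ and $\|\theta^\star\|=\sqrt2$, if $U$ is instead an orthonormal basis of the whole column space of $\theta$.
\item[(d)] The convergence in \eqref{eq:cov} fails for the normal slab, with $r^\star\to\infty$ and ${\theta^\star}'\theta^\star=I_{r^\star}$.
\end{itemize}
\end{proposition}

One does not need to know $r^\star$ in order to compute $U$. By \eqref{eq:rel} and the min-max principle, with posterior probability tending to one, each eigenvalue of $\Sigma$ is within a factor $1\pm M_0\epsilon_n$ of its true value. If $\epsilon_n\to0$ and $\|\theta^\star_{\cdot r^\star}\|_2\ge b_4$, the columns of $U$ are then exactly the eigenvectors whose eigenvalues exceed $\sigma^2+b_4^2/2$.

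\section{Conclusion and discussion}
\label{sec:conclusion}

We derived the contraction theorem for spike and slab SPCA from an identity for Bayes factors, one prior mass estimate, and a scalar chi-square inequality. The event $D_{\theta^\star}$ in the proof can be viewed as a test. Because it is built from a pivot, one bound controls both kinds of error, for all supports and ranks at once.

The variational posterior is the subject of a separate theorem of \citet{ning21}, which we have not treated. We also leave open whether $\log p$ can be replaced by $\log(ep/s^\star)$, and for which $\lambda_1$ the posterior learns the rank. Proposition \ref{prop:counter}(c) shows that it does not do so over the whole range in Assumption \ref{as:lambda}.

\appendix

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:counter}}

Throughout, $n$ is large. Assumption \ref{as:prior} then gives $p^{-2a_1}\le\pi(s)/\pi(s-1)\le p^{-a_2/2}\le1/2$, so the size $s=0$ has probability at least $1/2$. Since $\binom ps\le p^s$, for every set $R$ and every $t\ge0$,
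\begin{equation}
\label{eq:support}
\Pi(S=R)\ge\tfrac12\,p^{-(2a_1+1)|R|},\qquad \Pi(|S|>t)\le2p^{-a_2t/2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

The lemma says that an event which is very unlikely for the parameter that generated the data is also unlikely for a posterior draw.

\begin{lemma}
\label{lem:transfer}
Under Assumptions \ref{as:prior}--\ref{as:truth}, there is a constant $C_1>0$ such that, for every jointly measurable family of subsets $D_\theta$ of the sample space,
\[
\Es\Pi(\theta:X\in D_\theta\,|X)\le\frac1{\sigma n}+p^{C_1s^\star}\sup_\theta\Prob_\theta(D_\theta).
\]
\end{lemma}

\begin{proof}
Let $h=n^{-2}$ and $B=\{r=r^\star,\ S=S^\star,\ \max_j\|\theta_j-\theta_j^\star\|_2\le2h\}$. When $r=r^\star$, the Kullback--Leibler divergence between the joint laws of $(w_1,\dots,w_n,X)$ under $\theta^\star$ and $\theta$ is
\[
\sum_{i=1}^n\frac{\E\|(\theta-\theta^\star)w_i\|_2^2}{2\sigma^2}=\frac{n\|\theta-\theta^\star\|_F^2}{2\sigma^2}.
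\]
Pinsker's inequality $\TV\le\sqrt{\KL/2}$ for the total variation distance gives
\begin{equation}
\label{eq:tv}
\TV(\Prob_{\theta^\star},\Prob_\theta)\le\sqrt n\,\|\theta-\theta^\star\|_F/(2\sigma),
\end{equation}
which is at most $1/(\sigma n)$ on $B$. So $F(X)=\Pi(\theta:X\in D_\theta\,|X)\in[0,1]$ satisfies $\Es F\le1/(\sigma n)+\E_\theta F$ for every $\theta\in B$. Averaging over $B$, and then extending the integral to all $\theta$, we get
\[
\Es F\le\frac1{\sigma n}+\frac1{\Pi(B)}\int\E_\theta F\,d\Pi(\theta)
=\frac1{\sigma n}+\frac1{\Pi(B)}\int\Prob_\theta(D_\theta)\,d\Pi(\theta).
\]
The equality is the tower property: both integrals are the probability that $X\in D_\theta$ when $\theta\sim\Pi$ and $X\sim\Prob_\theta$.

It remains to show that $\Pi(B)\ge p^{-C_1s^\star}$. Put $d=r^\star$ and $N=p^{b_2/d}$. Assumptions \ref{as:lambda} and \ref{as:truth}, together with $s^\star\log p\le n$, give
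\[
d\le n\le N,\qquad N^{-1}\le\lambda_1\le b_3n,\qquad
\|\theta_j^\star\|_2\le(b_5n/\lambda_1)^{1/m}\le N^2.
\]
Fix $j\in S^\star$ and write $x=\theta_j^\star$. Then $\|\theta_j-x\|_2\le\|\beta_j-x\|_q+\|xA_j-x\|_2$, and the two terms are independent. If $V$ is the volume of the unit $\ell_q$ ball of $\R^d$, then $\int e^{-\lambda_1\|y\|_q^m}dy=V\lambda_1^{-d/m}\Gamma(1+d/m)\le VN^{2d}$. Hence
\[
\Prob(\|\beta_j-x\|_q\le h)\ge h^dN^{-2d}e^{-\lambda_1(\|x\|_q+h)^m}\ge N^{-4d}e^{-2\lambda_1\|x\|_q^m-1}.
\]
By Lemma \ref{lem:net}, the sphere of radius $\|x\|_2$ is covered by at most $(1+2\|x\|_2/h)^d\le N^{5d}$ balls of radius $h$ centered on it. All such balls are equally likely to contain $xA_j$, so $\Prob(\|xA_j-x\|_2\le h)\ge N^{-5d}$. (If $A_j=I_r$, this is trivial.) Multiplying over the rows, and using $N^d=p^{b_2}$ and Assumption \ref{as:truth},
\[
\Pi(B)\ge\pi(r^\star)\,\Pi(S=S^\star)\,p^{-(9b_2+2b_5+1)s^\star}.
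\]
The claim follows from \eqref{eq:support} and $\pi(r^\star)\gtrsim e^{-a_3s^\star}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with \eqref{eq:dim}. Let $f_S$ be the marginal density of $X$ given the support $S$, and put $R=S\cap S^\star$. Split the data into the variables $Y$ indexed by $S^\star$ and the remaining variables $Z$. Under both $f^\star$ and $f_R$, the block $Z$ is pure noise independent of $Y$, so $f^\star(y,z)/f_R(y,z)=f^\star(y)/f_R(y)$. The marginal densities $f_S(y)$ and $f_R(y)$ agree, because the prior law of $(r,(\theta_j)_{j\in S^\star})$ depends on $S$ only through $R$. Therefore
\[
\Es\frac{f_S(X)}{f_R(X)}=\iint\frac{f^\star(y)}{f_R(y)}\,f_S(y,z)\,dz\,dy=\int f^\star(y)\,dy=1.
\]
Keeping one term in the denominator of Bayes' formula gives $\Pi(S|X)\le\Pi(S)f_S(X)/\{\Pi(R)f_R(X)\}$. Hence $\Es\Pi(S|X)\le\Pi(S)/\Pi(R)$. Fix an integer $M_1\ge4(a_1+1)/a_2$ and sum over $S$. Since $|R|\le s^\star$, \eqref{eq:support} yields
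\[
\Es\Pi(|S|>M_1s^\star\,|X)\le4p^{(2a_1+1-a_2M_1/2)s^\star}\le4p^{-s^\star}.
\]

Next we prove \eqref{eq:rel}. Write $\tSigma={\Sigma^\star}^{-1/2}\Sigma{\Sigma^\star}^{-1/2}$, $\delta=\|\tSigma-I_p\|$ and $k=(M_1+1)s^\star$. For each non-empty set of at most $k$ coordinates, take a $1/4$-net of the unit vectors supported on it, as in Lemma \ref{lem:net}. The union $\mathcal V$ of these nets has at most $(9p)^k\le p^{2k}$ points. With $K=6(C_1+2M_1+3)$, define
\[
Q(u)=\frac1n\sum_{i=1}^n\big(u'{\Sigma^\star}^{-1/2}X_i\big)^2,\qquad
D_\theta=\Big\{X:\ \max_{u\in\mathcal V}\Big|\log\frac{Q(u)}{u'\tSigma u}\Big|>K\epsilon_n\Big\}.
\]
Under $\Prob_\theta$, each ratio $Q(u)/u'\tSigma u$ is distributed as $\chi_n^2/n$. Since $\epsilon_n\le1\le K$, Lemma \ref{lem:chi} and a union bound give, for every $\theta$,
\[
\Prob_\theta(D_\theta)\le2p^{2k}e^{-Kn\epsilon_n^2/6}=2p^{-(C_1+1)s^\star}.
\]
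Now draw $X$ from $f^\star$ and $\theta$ from the posterior. By this bound, Lemma \ref{lem:transfer} and the first part of the proof, the events
\[
X\notin D_{\theta^\star},\qquad X\notin D_\theta,\qquad |S|\le M_1s^\star
\]
hold together with probability at least $1-1/(\sigma n)-8p^{-s^\star}$. The first two say that, for each $u\in\mathcal V$, the number $\log Q(u)$ is within $K\epsilon_n$ of both $0$ and $\log u'\tSigma u$. Thus
\[
|u'(\tSigma-I_p)u|\le e^{2K\epsilon_n}-1<e^{2K}\epsilon_n,\qquad u\in\mathcal V.
\]
By the third, $T=S\cup S^\star$ has at most $k$ elements. Both $\Sigma$ and $\Sigma^\star$ agree with $\sigma^2I_p$ outside the block $T\times T$, so $\tSigma-I_p$ vanishes there. Lemma \ref{lem:net} gives $\delta<2e^{2K}\epsilon_n$, which proves \eqref{eq:rel}. Since $\|\Sigma-\Sigma^\star\|\le(\|\theta^\star\|^2+\sigma^2)\delta$, we also obtain \eqref{eq:cov}.

For \eqref{eq:proj}, put $\gamma=b_4^2/(b_4^2+\sigma^2)$. It suffices to show that $\|UU'-U^\star{U^\star}'\|\le4\delta/\gamma$. The left side is at most one, so we may assume that $\delta\le1/2$. The matrices $H=I_p-\sigma^2\Sigma^{-1}$ and $H^\star=I_p-\sigma^2{\Sigma^\star}^{-1}$ are positive semidefinite, and have the same ordered eigenvectors as $\Sigma$ and $\Sigma^\star$. Moreover, $\|H-H^\star\|\le\|\tSigma^{-1}-I_p\|\le2\delta$. The matrix $H^\star$ has rank $r^\star$, and its non-zero eigenvalues are at least $\gamma$. Let $P=I_p-UU'$. Then $\|PH\|$ is the $(r^\star+1)$-th eigenvalue of $H$, which is at most $\|H-H^\star\|$ by Weyl's inequality. As $UU'$ and $U^\star{U^\star}'$ are projections of equal rank,
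\[
\|UU'-U^\star{U^\star}'\|=\|PU^\star\|\le\frac{\|PH^\star\|}{\gamma}
\le\frac{\|PH\|+\|H-H^\star\|}{\gamma}\le\frac{4\delta}{\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}
\label{app:counter}

\begin{proof}
Let $e_j$ be the coordinate vectors of $\R^p$. In each example, the listed hypotheses are checked by substitution.

For (a) and (b), take $p=n^2$ and $\lambda_1=1$. If two laws of $X$ are within total variation distance $1/2$, the posterior cannot concentrate on one set under the first and on a disjoint set under the second. It is therefore enough to find two such truths that are much more than $\epsilon_n$ apart in the relevant loss.

(a) Take multiples of $e_1$ for which $\Sigma^\star_{11}$ equals $(1+n^{-1/2})\log n$ and $\log n$. The Kullback--Leibler divergence is $\frac n2\{n^{-1/2}-\log(1+n^{-1/2})\}\le1/4$, so $\TV\le1/2$. The two covariance matrices differ by $n^{-1/2}\log n\gg\epsilon_n$.

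(b) Let $u_1,u_2,u_3$ be orthonormal vectors, each with support $\{1,2,3\}$. Take the loadings matrices $(u_1,u_2/n)$ and $(u_1,u_3/n)$. Then $\TV\to0$ by \eqref{eq:tv}, while the two projections are at distance one.

In (c) and (d) the slab is rotation invariant, so the $A_j$ play no role.

(c) Take $m=1$, $q=2$, $\lambda_1=\sqrt n$, $p=\lceil e^{\sqrt n}\rceil$ and $\theta^\star=e_1+e_2$. Since $\Sigma^\star_{12}=1$, \eqref{eq:dim} and \eqref{eq:cov} show that the posterior concentrates on $\{r\ge1,\ 2\le|S|\le2M_1\}$. The slab densities for $r=1$ and $r=2$ satisfy
\[
g_1(x)=\frac{\lambda_1}2e^{-\lambda_1|x|},\qquad
g_2(x,y)=\frac{\lambda_1^2}{2\pi}e^{-\lambda_1\sqrt{x^2+y^2}}\ge\frac12g_1(x)g_1(y).
\]
Appending a column $v$ to $\theta$ decreases $\Sigma^{-1}$ and multiplies $\det\Sigma$ by $1+v'\Sigma^{-1}v\le e^{\|v\|_2^2}$. It therefore multiplies the likelihood by at least $e^{-n\|v\|_2^2/2}$. If the entries of $v$ on $S$ are independent with density $g_1$, this factor has mean at least $e^{-|S|}$ by Jensen's inequality. Hence, for every $X$,
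\[
\Pi(r=2,S\,|X)\gtrsim(2e)^{-|S|}\,\Pi(r=1,S\,|X).
\]
It follows that $\Es\Pi(r\ge2,\ |S|\ge2\,|X)$ stays bounded away from zero. On this event, $\theta$ almost surely has rank at least two, so the projection on its column space is at distance one from $U^\star{U^\star}'$.

(d) Take $m=q=2$ and
\[
p=\lceil e^{\sqrt n}\rceil,\qquad r^\star=k=\lceil\log n\rceil,\qquad s^\star=k+1,\qquad
\nu=k\lceil\sqrt n\rceil,\qquad\lambda_1=2\nu.
\]
Then $\nu\asymp s^\star\log p$, and the entries of the slab are independent $\mathcal N(0,1/(4\nu))$. Let $\eta=\epsilon_n(\log n)^{1/4}$ and $u=\eta e_1+\sqrt{1-\eta^2}\,e_{k+1}$. Let the columns of $\theta^\star$ be an orthonormal basis of the orthogonal complement of $u$ in $\mathrm{span}(e_1,\dots,e_{k+1})$. Since $\eta\gg\epsilon_n$, it suffices to show that $W=\{\|\Sigma-\Sigma^\star\|\le\eta/2\}$ has vanishing posterior probability.

We first bound $\Pi(W)$. Each of the first $k+1$ rows of $\theta^\star{\theta^\star}'$ has length at least $\eta$, so $S\supset S^\star$ on $W$. On $W$ we also have $\|u'\theta\|_2^2\le\eta/2$ and $\sum_{j\le k}\|\theta_j\|_2^2\ge k/2$. Given $r$ and $S\supset S^\star$, these two variables are distributed as $\chi^2_r/(4\nu)$ and $\chi^2_{kr}/(4\nu)$. Use the first when $r\ge\nu$ and the second when $r<\nu$. As $\log(1/\eta)\asymp k\asymp\log n$, Lemma \ref{lem:chi} gives, for a constant $c>0$,
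\[
\Pi(W)\le\Prob(\chi^2_\nu\le2\eta\nu)+\Prob(\chi^2_{k\nu}\ge2k\nu)\le e^{-c\nu\log n}.
\]

Next we show that a model with one row fewer and many more columns explains the data at a smaller cost. Let $G=\{S=\{1,\dots,k\},\ r=4\nu\}$. Then $\log(1/\Pi(G))\lesssim\nu$, and adding the variance of $\theta\theta'$ to its squared bias gives
\[
\E\big(\|\Sigma-\Sigma^\star\|_F^2\,\big|\,G\big)=\frac{k(k+1)}{4\nu}+2\eta^2.
\]
With $\Delta=\Sigma-\Sigma^\star$, the symmetrized divergence between $f^\star$ and $f_\theta$ is $\frac n2\Tr(\Sigma^{-1}\Delta{\Sigma^\star}^{-1}\Delta)\le\frac n2\|\Delta\|_F^2$. The marginal density $\bar f=\int f_\theta\,d\Pi(\theta)$ is at least $\Pi(G)\,\E(f_\theta|G)$, so Jensen's inequality yields
\[
\KL(f^\star,\bar f)\le\log\frac1{\Pi(G)}+\frac n2\,\E\big(\|\Delta\|_F^2\,\big|\,G\big)\lesssim\nu\sqrt{\log n}.
\]
The joint laws $f^\star(x)\,dx\,\Pi(d\theta|x)$ and $\bar f(x)\,dx\,\Pi(d\theta|x)$ have this same divergence, and they give $W$ the probabilities $\Es\Pi(W|X)$ and $\Pi(W)$. The data processing inequality, applied to the indicator of $W$, gives
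\[
\Es\Pi(W|X)\le\frac{\KL(f^\star,\bar f)+\log2}{\log(1/\Pi(W))}\lesssim\frac1{\sqrt{\log n}}\to0.\qedhere
\]
\end{proof}

\section{Auxiliary lemmas}
\label{app:aux}

\begin{lemma}
\label{lem:chi}
For every integer $\nu\ge1$ and every $t>0$, $\ \Prob\big(|\log(\chi^2_\nu/\nu)|\ge t\big)\le2e^{-\nu\min(t,t^2)/6}$.
\end{lemma}

\begin{proof}
Let $\psi(t)=e^t-1-t$. Chernoff's bounds for the upper and lower tails are $e^{-\nu\psi(t)/2}$ and $e^{-\nu\psi(-t)/2}$, and $\psi(t)\ge\psi(-t)$. For $t\le1$ we have $\psi(-t)\ge t^2/2-t^3/6\ge t^2/3$. For $t\ge1$, convexity gives $\psi(-t)\ge t\psi(-1)\ge t/3$.
\end{proof}

\begin{lemma}[{\citealp[Lemmas 5.2 and 5.4]{vershynin12}}]
\label{lem:net}
For $t>0$, the unit sphere of $\R^d$ contains a $t$-net of at most $(1+2/t)^d$ points. If $\mathcal V$ is a $1/4$-net of the sphere and $L$ is a symmetric $d\times d$ matrix, then $\|L\|\le2\max_{u\in\mathcal V}|u'Lu|$.
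\end{lemma}

\begin{proof}
A maximal $t$-separated subset of the sphere is a $t$-net. The balls of radius $t/2$ around its points are disjoint and lie in a ball of radius $1+t/2$, so comparing volumes bounds its size. For the second claim, take a unit vector $v$ with $|v'Lv|=\|L\|$, and $u\in\mathcal V$ within $1/4$ of it. Then $|v'Lv-u'Lu|\le\|L\|/2$.
\end{proof}

\end{document}
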